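# Deterministic Inference of Reversible Environments from One Universal Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a permutation automaton can be identified with certainty from a single experiment fixed in advance, with no reset, no teacher, and no randomness. The running time is polynomial in the *dimension* of the automaton, that is, the number of linearly independent tests. The dimension never exceeds the diversity or the number of states, and can be exponentially smaller than both. The same experiment identifies every reversible linear environment of that dimension in characteristic zero, including those with infinitely many states.

The result rests on a linear-algebraic generalization of Reingold's universal traversal sequences. Given $k$ and $d$, we construct in polynomial time a word on $k$ letters with the following property. For any $k$ invertible $d\times d$ complex matrices and any starting vector, the vectors visited along the word span everything that can be reached. No assumption is made about norms, conditioning, or the group generated, and the word uses no inverses.

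The word also applies to nonlinear environments. In any reversible analytic system with $d$ real state variables, it extracts, locally around almost every state, all the information that any collection of experiments could extract.

**Key Words and Phrases:** Derandomization, diversity, inductive inference, permutation automata, universal traversal sequences, weighted automata

## 1. Introduction

A robot is placed in an unknown environment and must learn to predict the consequences of its actions. It cannot restart the environment, it does not know how to undo an action, and nobody points out its mistakes.

Rivest and Schapire [1994] showed that such a robot can succeed while visiting only a tiny fraction of the states. If every action permutes the states, their procedure runs in time polynomial in the *diversity*, the number of inequivalent tests. It has two limitations. First, it judges two tests equivalent because they agree on a random sample of states, so its conclusions are never certain. Second, diversity is fragile: one conditional action can make it exponential. Conditional effects, control variables, and infinite environments are all among their open problems.

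We address both limitations. We replace diversity by the dimension of the space spanned by the tests. We then give an explicit experiment, of length polynomial in the dimension and the number of basic actions, whose outcome determines a perfect model. Given a bound on the dimension, the robot can therefore *prove* which tests are equivalent, although almost all the states remain unvisited.

The difficulty is to replace the random walk. Known deterministic methods traverse a graph in time polynomial in its size. Here the state graph and the graph of tests may both be exponentially large, or infinite. We show that one of these methods, derandomized squaring, can be analyzed on the *subspaces* of a vector space, with dimension in the role of cardinality. The analysis chooses a new inner product for each inequality it needs, and so never uses the sizes of the matrix entries.

Section 3 defines dimension and universal experiments. Section 4 shows how to infer an environment once universal experiments are available. Section 5, the main part of the paper, constructs them. Section 6 gives consequences for linear groups, nonlinear environments, and identity testing.

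## 2. Previous Work

For a permutation automaton with $k$ basic actions and diversity $D$, the procedure of Rivest and Schapire [1994] takes time $O(k^2D^7\log(kD/\delta)\log D)$ and errs with probability $\delta$. Their homing-sequence procedure [1993] saves a factor of roughly $D^3/\log D$ and is also randomized. The use of distinguishing sequences to check transitions without a reset goes back to Hennie [1964], and we use that idea in Section 4. Yannakakis and Lee [1995] gave randomized checking sequences of length polynomial in the number of states.

Bergadano and Varricchio [1996] and Beimel et al. [2000] extended the algorithm of Angluin [1987] to run in time polynomial in the linear dimension. These algorithms need a reset and a teacher. Littman et al. [2001] made linear combinations of tests the basis of predictive state representations.

In control theory, Sontag [1979] and Sussmann [1979] proved that universal distinguishing inputs exist for broad classes of nonlinear systems. Petreczky and Bako [2011] constructed identifying inputs for reversible switched linear systems. Their finite inputs run through exponentially many words, and require either a model of the system or known inverse actions.

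Aleliunas et al. [1979] proved that short universal traversal sequences for graphs exist. For graphs in which each label permutes the vertices, explicit sequences were found by Hoory and Wigderson [1993] for expanders, and by Reingold [2008] and Reingold et al. [2006] in general. Rozenman and Vadhan [2005] obtained such sequences by derandomized squaring, a form of the generator of Impagliazzo et al. [1994]. We use their construction and their two-phase choice of expanders; our contribution is its analysis for arbitrary invertible matrices. Earlier analyses, including the unbounded-width analysis of Hoza et al. [2021], rely on a fixed norm that no step increases. General invertible matrices admit no such norm.

For identity testing of noncommutative branching programs, Forbes and Shpilka [2013] gave quasipolynomial hitting sets. Polynomial constructions were recently given by OpenAI [2026] for formulas and by Lu [2026] for branching programs. Lu constructs a fixed family of noncommutative *polynomials* whose values span the reachable space of every matrix tuple. A robot, however, can execute only *words*, and for singular matrices no small family of words suffices. Short spanning families of words were known for generic tuples [Klep and Špenko, 2016]. We know of no earlier explicit family of subexponential size that works for every invertible tuple.

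Our Lemma 5 is a case of the moment–weight duality of geometric invariant theory [Kempf and Ness, 1979; Ness, 1984; Georgoulas et al., 2021], and is related to the theorem of Forster [2002]. We include a direct proof. Replacing subspaces by projections is the method of Lubotzky and Zelmanov [2008]. Lemma 6 is motivated by the transfer of spectral gaps to nonpositively curved manifolds [Wang, 1998; Izeki and Nayatani, 2005], and Lemma 4 by the level-set method of Lovász and Simonovits [1990].

## 3. A Linear Representation of Environments

### 3.1 Tests and Dimension

A finite environment has a set $Q$ of states, a set $B$ of $k\ge1$ *basic actions*, a finite set $P$ of *predicates* $p:Q\to\{0,1\}$, and an initial state. An *action* is a word $a\in B^*$, and $\lambda$ is the empty word. We write $qa$ for the state reached from $q$ by $a$. In a *permutation environment*, each basic action permutes $Q$. The robot observes all the predicates in every state it visits.

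A *test* $t=ap$ is the function $q\mapsto p(qa)$. The *diversity* $D$ is the number of distinct such functions. The *dimension* is the dimension of their span over $\mathbb Q$, so it is at most $\min(D,|Q|)$. A *perfect model* gives the value of every test in the current state.

### 3.2 Linear Environments

A *linear environment* over a field $F$ consists of a finite-dimensional vector space $V$, a linear map $M_b:V\to V$ for each $b\in B$, a finite set $P$ of linear functionals, and an initial state $v_0$. Maps are written on the right, and $M_{b_1\cdots b_m}=M_{b_1}\cdots M_{b_m}$. After action $a$ the robot observes the exact values $p(v_0M_a)$. The environment is *reversible* if every $M_b$ is invertible. The inverses need not be available as actions.

**LEMMA 1.** *A permutation environment of dimension $d$ has the same input/output behavior as a reversible linear environment of dimension $d$ over $\mathbb Q$.*

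**PROOF.** Let $\mathcal T$ be the span of the tests, and put $(bt)(q)=t(qb)$. The map $t\mapsto bt$ is linear and sends $\mathcal T$ into itself. It is injective because $b$ maps $Q$ onto $Q$. Let $V$ be the dual of $\mathcal T$, and define $(vM_b)(t)=v(bt)$. Each $M_b$ is invertible. If $v_q$ is evaluation at $q$, then $v_qM_b=v_{qb}$, and the functional $v\mapsto v(p)$ reads predicate $p$. □

### 3.3 An Example Environment

We add a switch to the Register World of Rivest and Schapire. The robot stands at an unseen position $c$ on a ring of bits $x_0,\dots,x_{n-1}$. It sees the bit $x_c$ and a switch $s$. It can step left or right. It can flip $x_c$, but this works only when the switch is on. It can toggle the switch, but this works only when $c=0$. Each action permutes the $2n2^n$ states, and any two states can be distinguished.

The diversity is at least $2^n$. Indeed, let the robot walk once around the ring, try the toggle after $i$ steps for each $i$ in a set $I\subseteq\mathbb Z_n$, and then read the switch. The switch changes exactly when $-c\in I$, so different sets $I$ give different tests.

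The dimension, however, is at most $2n(n+1)$. Take the indicators of the $2n$ values of $(c,s)$, together with their products with each $x_i$. Their span contains the predicates and is closed under every action.

More generally, suppose that a control automaton with $m$ states decides how $n$ bits are permuted and complemented, and that each predicate reads one bit or the control state. The same argument bounds the dimension by $m(n+1)$.

### 3.4 Universal Experiments

For use in Section 6.2, we allow slightly more than linear maps. A map $M$ is *semilinear* if it is additive and $(cv)M=\phi(c)(vM)$ for all scalars $c$, where $\phi$ is an automorphism of $F$. A semilinear bijection takes subspaces to subspaces of the same dimension.

A *reversible system* consists of a finite-dimensional space $V$, a semilinear bijection $M_b$ for each $b\in B$, and a subspace $N\subseteq V$. A vector $v$ is *silent along* a word $u$ if $vM_w\in N$ for every prefix $w$ of $u$, including $\lambda$ and $u$. It is *silent* if it is silent along every word.

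We call $u$ a *$(k,d)$-universal experiment* if the following holds in every reversible system with $k$ basic actions and dimension at most $d$, over every field of characteristic zero:

$$\text{every vector that is silent along }u\text{ is silent.}$$

Two choices of $N$ explain the definition. If $N$ is the common kernel of the predicates of a linear environment, it says that states giving the same readings along $u$ agree on every test. If $N$ is the span of the vectors visited along $u$ from $v$, it says that these span every vector reachable from $v$.

Reversibility is essential. For any word of length $d-1$, there is a $d$-state combination lock that gives a nonzero reading only when that word has just been executed. An experiment that detects all these locks must contain all $k^{d-1}$ words as factors.

## 4. An Inference Procedure Using Universal Experiments

Suppose for now that a $(k,d)$-universal experiment $U(k,d)$ is available for every $k$ and $d$. We use one such experiment to read the state, and another to ensure that each action is tried in enough states.

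**LEMMA 2.** *Consider a reversible linear environment of dimension at most $d$ in characteristic zero, and let $R$ be the span of its reachable states. For each $b\in B$, the states $v_0M_w$ for which $wb$ is a prefix of $U(k,d+1)$ span $R$.*

**PROOF.** Let $\ell$ be a linear functional vanishing on those states. On $V\oplus F$, let $b$ send $(v,z)$ to $(vM_b,\,z+\ell(v))$, and let every other basic action $c$ send $(v,z)$ to $(vM_c,z)$. These maps are invertible. Put $N=V\oplus0$.

The vector $(v_0,0)$ is silent along $U(k,d+1)$, and hence silent. Comparing its last coordinate after $a$ and after $ab$ gives $\ell(v_0M_a)=0$ for every $a$. Thus $\ell$ vanishes on $R$. □

The procedure appears in Figure 1.

> **Input:** $B$, $P$, and an upper bound $d$ on the dimension.
>
> **Output:** a linear model of the environment.
>
> **Procedure:**
>
> 1. Let $h=U(k,d)$. Write $U(k+1,d+1)$ as $c_1\cdots c_m$, using the $k+1$ symbols of $B\cup\{\lambda\}$ as letters.
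> 2. Execute $h\,c_1\,h\,c_2\cdots h\,c_m\,h$. Let $\sigma_i$ be the vector of the $(|h|+1)|P|$ readings along the $i$th copy of $h$.
> 3. Let $\hat V$ be the span of the $\sigma_i$. For each $c\in B\cup\{\lambda\}$, find the linear map $L_c$ on $\hat V$ such that $\sigma_iL_c=\sigma_{i+1}$ whenever $c_i=c$.
> 4. Output the space $\hat V$, the maps $\hat M_b=L_\lambda^{-1}L_b$, and the current state $\sigma_{m+1}L_\lambda$. Predicate $p$ is the coordinate that records $p$ at the start of $h$.

FIG. 1. The inference procedure.

**THEOREM 1.** *In every reversible linear environment of dimension at most $d$ in characteristic zero, the procedure of Figure 1 outputs a perfect model.*

**PROOF.** Restrict $V$ to the span of the reachable states, and then factor out the vectors on which all tests vanish. Each $M_b$ maps both of these subspaces into themselves, and hence onto themselves. The resulting environment is therefore reversible and has the same behavior.

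Let $vO$ be the vector of readings obtained by executing $h$ from $v$. The map $O$ is linear, and it is injective by the universality of $h$.

Put $M'_c=M_hM_c$ for $c\in B\cup\{\lambda\}$. The span of the states reachable from $v_0$ under these maps is invariant under $M'_\lambda=M_h$, and hence under $M_h^{-1}$. It is therefore invariant under each $M_b=M_h^{-1}M'_b$, so it is all of $V$.

Let $v_i$ be the state at the start of the $i$th copy of $h$. Then $v_1=v_0$, $v_{i+1}=v_iM'_{c_i}$, and $\sigma_i=v_iO$. By Lemma 2 applied to the maps $M'_c$, the states $v_i$ with $c_i=c$ span $V$, for each $c$. Thus $O$ is an isomorphism onto $\hat V$, and the equations of step 3 have the unique solution $L_c=O^{-1}M_hM_cO$.

It follows that $\hat M_b=O^{-1}M_bO$. The vector $\sigma_{m+1}L_\lambda$ is the image of the final state $v_{m+1}M_h$, and the designated coordinate of $vO$ is $p(v)$. □

## 5. Constructing Universal Experiments

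### 5.1 Preliminary Reductions

We first reduce to the field $\mathbb C$. Fix a system and a vector $v$. In coordinates, $M_b$ applies an automorphism $\phi_b$ to each entry and then multiplies by an invertible matrix. Let $F_0$ be the smallest subfield that is closed under every $\phi_b^{\pm1}$ and contains the entries of these matrices, of $v$, and of a basis of $N$.

This field is countable and has characteristic zero, so it embeds in $\mathbb C$. Each $\phi_b$ extends from $F_0$ to an automorphism of $\mathbb C$: let it fix a transcendence basis over $F_0$, and extend to the algebraic closure. In the resulting complex system, each statement $vM_w\in N$ has the same truth value as before. (For linear maps, take every extension to be the identity.)

Next, the silent vectors form a subspace of $N$ that each $M_b$ maps onto itself. We may factor it out. So we assume throughout this section that

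$$V=\mathbb C^n,\quad 1\le n\le d,\quad\text{and no nonzero vector is silent.}\tag{1}$$

We must construct a word, depending only on $k$ and $d$, along which no nonzero vector is silent.

Let $K$ be the least power of $4$ exceeding $k$. Enlarge the alphabet to $K$ letters by adding *pauses*, which act as the identity. For each letter $c$, let $T_c$ be the restriction of $M_c$ to $N$, regarded as a partial map on $V$. For a word $s$, let $T_s$ be the composition of these partial maps. It is injective, and its domain is the subspace of vectors $v$ with $vM_w\in N$ for every proper prefix $w$ of $s$.

We will build a short list of words in which some $s$ has $\operatorname{dom}T_s=0$.

### 5.2 Flags

A *weighted family* is a finite formal sum $x=\sum_i\alpha_i[X_i]$ of subspaces of $V$, with real weights $\alpha_i\ge0$. Define

$$\Big\langle\sum_i\alpha_i[X_i],\ \sum_j\beta_j[Y_j]\Big\rangle=\sum_{i,j}\alpha_i\beta_j\dim(X_i\cap Y_j).$$

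We call $x$ a *flag* if its subspaces form a chain, and then put $\|x\|=\langle x,x\rangle^{1/2}$. A flag plays the part of a nonnegative function on the vertices of a graph, described by its level sets.

After refining the chain and dropping the zero subspace, any flag has the form $\sum_{j=1}^n\alpha_j[X_j]$ with $\dim X_j=j$. Its *profile* is the vector $\xi\in\mathbb R^n$ with $\xi_i=\sum_{j\ge i}\alpha_j$. If another flag has weights $\beta_j$ and profile $\eta$, then

$$\sum_{i,j}\alpha_i\beta_j\min(i,j)=\xi\cdot\eta.\tag{2}$$

In particular, $\|x\|$ is the Euclidean norm of $\xi$.

For $T=T_s$, write $XT$ for the image of $X\cap\operatorname{dom}T$, and $YT^{-1}$ for the preimage of $Y$ in $\operatorname{dom}T$. Apply these operations to flags term by term. They preserve inclusions and do not increase dimensions. Also, $T$ maps $X\cap YT^{-1}$ bijectively onto $XT\cap Y$. Hence $xT$ and $yT^{-1}$ are flags, and

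$$\|xT\|\le\|x\|,\qquad\|yT^{-1}\|\le\|y\|,\qquad\langle xT,y\rangle=\langle x,yT^{-1}\rangle.\tag{3}$$

For a list $S$ of words, possibly with repetitions, define

$$\rho(S)=\sup\Big\{\mathbb E_{s\in S}\langle xT_s,y\rangle:\ x,y\text{ flags of norm at most }1\Big\}.$$

All expectations are uniform averages. This quantity replaces the norm of a transition matrix. It depends only on dimensions of subspaces.

Given any Hermitian inner product on $V$, let $\Pi_X$ be the orthogonal projection onto $X$, and put $\Pi(x)=\sum_i\alpha_i\Pi_{X_i}$. For a Hermitian operator $Z$, write $\|Z\|=(\operatorname{tr}Z^2)^{1/2}$.

**LEMMA 3.** *For every inner product, $\langle x,y\rangle\le\operatorname{tr}(\Pi(x)\Pi(y))$. If $x$ is a flag, then $\|\Pi(x)\|=\|x\|$.*

**PROOF.** The trace of $\Pi_X\Pi_Y$ is the sum of the squared lengths of $e\Pi_Y$, where $e$ runs over an orthonormal basis of $X$. Choose this basis to contain a basis of $X\cap Y$. This gives $\operatorname{tr}(\Pi_X\Pi_Y)\ge\dim(X\cap Y)$. Equality holds when one subspace contains the other. Both claims follow by bilinearity. □

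### 5.3 The Effect of One Step

**LEMMA 4.** *The list $S_0$ of the $K$ single letters satisfies $\rho(S_0)\le1-1/(Kd^2)$.*

**PROOF.** Let $X$ and $Y$ have the same dimension $j\ge1$. Suppose that $\dim(XT_c\cap Y)=j$ for every letter $c$. Then $X\subseteq N$, and $XM_c=Y$ for every $c$. A pause gives $X=Y$, so $X$ consists of silent vectors, contrary to (1). Thus some letter has $\dim(XT_c\cap Y)\le j-1$.

Now take flags $x=\sum\alpha_j[X_j]$ and $y=\sum\beta_j[Y_j]$ with profiles $\xi$ and $\eta$. We always have $\dim(X_iT_c\cap Y_j)\le\min(i,j)$. When $i=j$, the average over $c$ is smaller by at least $1/K$. By (2),

$$\mathbb E_c\langle xT_c,y\rangle\le\xi\cdot\eta-\frac1K\,\alpha\cdot\beta=\xi\Big(I-\frac1K\Delta\Delta^{T}\Big)\eta^{T},$$

where $\Delta$ is the difference operator $(\xi\Delta)_j=\xi_j-\xi_{j+1}$, with $\xi_{n+1}=0$.

For every real vector $\zeta$ we have $\|\zeta\Delta\|\le2\|\zeta\|$. Each $\zeta_i$ is a sum of at most $n$ coordinates of $\zeta\Delta$, so Cauchy–Schwarz gives $\|\zeta\|\le n\|\zeta\Delta\|$. The eigenvalues of $\Delta\Delta^T$ therefore lie in $[n^{-2},4]$. Since $K\ge4$, those of $I-\Delta\Delta^T/K$ lie in $[0,\,1-1/(Kn^2)]$. □

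### 5.4 Choosing an Inner Product

For a fixed inner product, Lemma 3 can be very wasteful: two subspaces may be nearly parallel and yet meet only in zero. The next lemma finds an inner product suited to a given family. It is here that we need the complex numbers.

**LEMMA 5.** *Let $x$ be a weighted family such that $\langle x,z\rangle\le\kappa\|z\|$ for every flag $z$. For every $\kappa'>\kappa$, there is an inner product for which $\|\Pi(x)\|\le\kappa'$.*

**PROOF.** Write $x=\sum_i\alpha_i[X_i]$ with every $X_i\ne0$. Let the rows of $R_i$ be an orthonormal basis of $X_i$ for the standard inner product. For positive definite $G$, put

$$f(G)=\sum_i\alpha_i\log\det(R_iGR_i^*).$$

Then $f(I)=0$. We minimize $f$ with a penalty term and use the minimizer as the inner product.

*Behavior along rays.* Let $Z$ be Hermitian, with eigenvalues $\theta_1\le\dots\le\theta_n$ and orthonormal row eigenvectors $e_1,\dots,e_n$. By the Cauchy–Binet formula,

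$$\det(R_ie^{tZ}R_i^*)=\sum_{|J|=\dim X_i}|m_{i,J}|^2\exp\Big(t\sum_{j\in J}\theta_j\Big),\tag{4}$$

where the $m_{i,J}$ are the maximal minors of $R_i$ written in this eigenbasis. The logarithm of such a sum is convex in $t$. Thus $t\mapsto f(e^{tZ})$ is convex.

Let $E_j$ be the span of $e_1,\dots,e_j$, with $E_0=0$. Let $J_i$ be the set of indices $j$ for which $\dim(X_i\cap E_j)>\dim(X_i\cap E_{j-1})$. The space $X_i$ has a basis with one vector in $E_j\setminus E_{j-1}$ for each $j\in J_i$. The $J_i$-submatrix of this basis is triangular with nonzero diagonal, so $m_{i,J_i}\ne0$.

Put $\zeta_j=\max(-\theta_j,0)$ and $\zeta_{n+1}=0$. Then $z=\sum_j(\zeta_j-\zeta_{j+1})[E_j]$ is a flag with profile $\zeta$, so $\|z\|\le\|Z\|$. Summation by parts gives

$$\sum_i\alpha_i\sum_{j\in J_i}\theta_j\ \ge\ -\sum_i\alpha_i\sum_{j\in J_i}\zeta_j\ =\ -\langle x,z\rangle\ \ge\ -\kappa\|Z\|.$$

Keeping only the term $J_i$ in (4), we obtain a constant $C_Z$ such that

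$$f(e^{tZ})\ge-\kappa t\|Z\|-C_Z\qquad(t\ge0).\tag{5}$$

*Existence of a minimum.* On Hermitian matrices define the continuous function

$$g(Z)=f(e^Z)+\kappa'\sqrt{1+\|Z\|^2}.$$

We claim that $g(Z)\to\infty$ as $\|Z\|\to\infty$. Otherwise, by compactness, there are unit-norm matrices $Z_m\to Z$, numbers $t_m\to\infty$, and a constant $C$ with $g(t_mZ_m)\le C$. For $0\le t\le t_m$, convexity gives

$$f(e^{tZ_m})\le\frac t{t_m}f(e^{t_mZ_m})\le\frac t{t_m}(C-\kappa't_m).$$

Letting $m\to\infty$ yields $f(e^{tZ})\le-\kappa't$ for all $t\ge0$, which contradicts (5). So $g$ attains its minimum.

*The condition at the minimum.* Let $Z$ be a minimizer, and put $G=e^Z$. For Hermitian $Y$ and small $t$, let $G(t)=G^{1/2}(I+tY)G^{1/2}$. At $t=0$,

$$\frac d{dt}\log\det(R_iG(t)R_i^*)=\operatorname{tr}(P_iY),\qquad P_i=G^{1/2}R_i^*(R_iGR_i^*)^{-1}R_iG^{1/2}.$$

Here $P_i$ is the standard orthogonal projection onto $X_iG^{1/2}$. The rule $\frac d{dt}\operatorname{tr}\psi(G(t))=\operatorname{tr}(\psi'(G(t))G'(t))$, with $\psi=\log^2$, gives at $t=0$

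$$\frac d{dt}\|\log G(t)\|^2=2\operatorname{tr}(ZY).$$

The derivative of $g(\log G(t))$ vanishes at $t=0$ for every $Y$. Therefore

$$\sum_i\alpha_iP_i=-\frac{\kappa'Z}{\sqrt{1+\|Z\|^2}},$$

and this matrix has norm less than $\kappa'$.

Give $V$ the inner product $(v,w)\mapsto vGw^*$. The map $v\mapsto vG^{1/2}$ is an isometry onto the standard space, and it carries $\Pi(x)$ to $\sum_i\alpha_iP_i$. □

### 5.5 Squaring with an Expander

For $0\le\mu\le1$, call a regular undirected multigraph a *$\mu$-expander* if its normalized adjacency matrix has operator norm at most $\mu$ on the vectors orthogonal to the constants. We regard edges as ordered pairs, so a graph of degree $e$ on $m$ vertices has $me$ edges.

**LEMMA 6.** *Let $H$ be a $\mu$-expander, and attach to each vertex $i$ two flags $x_i,y_i$ of norm at most $1$. Suppose that, for every flag $z$,*

$$\mathbb E_i\langle x_i,z\rangle\le\rho\|z\|\qquad\text{and}\qquad\mathbb E_i\langle y_i,z\rangle\le\rho\|z\|.$$

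*Then $\mathbb E_{(i,j)\in H}\langle x_i,y_j\rangle\le(1-\mu)\rho^2+\mu$.*

**PROOF.** Fix $\rho'>\rho$. Apply Lemma 5 to the weighted family $\mathbb E_ix_i+\mathbb E_iy_i$, with $\kappa=2\rho$ and $\kappa'=2\rho'$. In the resulting inner product, let $A_i=\Pi(x_i)$ and $C_i=\Pi(y_i)$, with averages $\bar A$ and $\bar C$. Then $\|\bar A+\bar C\|\le2\rho'$, so

$$\tau:=\operatorname{tr}(\bar A\bar C)\le\tfrac14\|\bar A+\bar C\|^2\le\rho'^2.$$

The Hermitian operators form a real Euclidean space, and $\|A_i\|,\|C_i\|\le1$ by Lemma 3. Apply the expander bound to each coordinate of the centered families $A_i-\bar A$ and $C_i-\bar C$. With Lemma 3, this gives

$$\begin{aligned}
\mathbb E_{(i,j)\in H}\langle x_i,y_j\rangle
&\le\mathbb E_{(i,j)\in H}\operatorname{tr}(A_iC_j)\\
&\le\tau+\frac\mu2\Big(\mathbb E_i\|A_i-\bar A\|^2+\mathbb E_i\|C_i-\bar C\|^2\Big)\\
&\le\tau+\frac\mu2\Big(2-\|\bar A\|^2-\|\bar C\|^2\Big)\\
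&\le\tau+\mu(1-\tau)\ \le\ (1-\mu)\rho'^2+\mu.
\end{aligned}$$

The left side does not depend on the inner product, so we may let $\rho'$ decrease to $\rho$. □

For a list $S=(s_1,\dots,s_m)$ and a graph $H$ on $\{1,\dots,m\}$, let $S\circ H$ be the list of concatenations $s_is_j$ over the edges $(i,j)$ of $H$.

**LEMMA 7.** *If $H$ is a $\mu$-expander, then $\rho(S\circ H)\le(1-\mu)\rho(S)^2+\mu$.*

**PROOF.** Let $x,y$ be flags of norm at most $1$. Put $x_i=xT_{s_i}$ and $y_i=yT_{s_i}^{-1}$. By (3), these flags have norm at most $1$, and $\langle xT_{s_is_j},y\rangle=\langle x_i,y_j\rangle$. For any flag $z$,

$$\mathbb E_i\langle x_i,z\rangle\le\rho(S)\|z\|,\qquad\mathbb E_i\langle y_i,z\rangle=\mathbb E_i\langle zT_{s_i},y\rangle\le\rho(S)\|z\|.$$

Now apply Lemma 6. □

### 5.6 The Construction

We use the Margulis graphs. For every positive integer $l$ there is an $8$-regular graph on $l^2$ vertices, constructible in time polynomial in $l$, that is a $(5\sqrt2/8)$-expander [Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2]. Since $(5\sqrt2/8)^6<1/2$, its $6r$th power is a $2^{-r}$-expander of degree $2^{18r}$.

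A *round of strength $r$* replaces $S$ by $S\circ H$, where $H$ is this graph on $|S|$ vertices. It doubles the length of the words and multiplies their number by $2^{18r}$. Starting from $S_0$, the number of words is always a power of $4$, so the required graph exists.

> **Input:** $k$ and $d$.
>
> **Output:** a word $U(k,d)$ on $k$ letters.
>
> **Procedure:**
>
> 1. Start with the list $S_0$ of the $K$ letters.
> 2. Perform $m=\lceil\log(Kd^2)/\log(75/64)\rceil$ rounds of strength $4$.
> 3. Let $J\ge0$ be least with $2^{2^J}\ge d$. For $j=0,\dots,J-1$, perform a round of strength $2^{j+1}+2$.
> 4. Concatenate all the words in the list, and delete the pauses.

FIG. 2. Construction of a universal experiment.

We can now prove the main result.

**THEOREM 2.** *The procedure of Figure 2 runs in time polynomial in $k$ and $d$, and its output is a $(k,d)$-universal experiment.*

**PROOF.** The strengths of all the rounds sum to $O(\log(2kd))$. Hence the number of words, their lengths, and the running time are polynomial.

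For correctness, assume (1). Consider a round of step 2 that changes $\rho$ to $\rho_{\rm new}$. If $\rho\ge1/4$, then Lemma 7 gives

$$1-\rho_{\rm new}\ge\frac{15}{16}(1+\rho)(1-\rho)\ge\frac{75}{64}(1-\rho).$$

If $\rho\le1/4$, it gives $\rho_{\rm new}\le1/8$. By Lemma 4, initially $1-\rho\ge1/(Kd^2)$. The choice of $m$ therefore ensures that $\rho\le1/4$ after step 2.

Put $\epsilon_j=2^{-2^j-1}$, so that $\epsilon_0=1/4$. Round $j$ of step 3 has $\mu=\epsilon_j^2$. It turns the bound $\rho\le\epsilon_j$ into $\rho\le2\epsilon_j^2=\epsilon_{j+1}$. The final list $S$ thus satisfies $\rho(S)\le\epsilon_J\le1/(2d)$.

Take $x=y=[V]$, a flag of norm $\sqrt n$. Since each $T_s$ is injective,

$$\mathbb E_{s\in S}\dim\operatorname{dom}T_s=\mathbb E_{s\in S}\langle xT_s,y\rangle\le\rho(S)\,n\le\frac12.$$

Dimensions are integers, so some $s\in S$ has $\operatorname{dom}T_s=0$.

Let $v$ be silent along $U(k,d)$. Restoring the pauses does not change the set of vectors visited. If $w$ is the part of the concatenation before $s$, then $vM_w\in\operatorname{dom}T_s$. Thus $vM_w=0$, and so $v=0$. □

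**THEOREM 3.** *Given $B$, $P$, and a bound $d$ on the dimension, a deterministic algorithm finds a perfect model of any permutation environment in time polynomial in $|B|$, $|P|$, and $d$. It executes one action sequence, which depends only on $|B|$ and $d$, and uses no reset and no teacher.*

*The same sequence identifies every reversible linear environment of dimension at most $d$ in characteristic zero, using polynomially many field operations.*

**PROOF.** Combine Lemma 1 with Theorems 1 and 2. Steps 3 and 4 of Figure 1 are linear algebra on matrices of polynomial size. For a permutation environment the data are zeros and ones, so this takes polynomial bit time over $\mathbb Q$ [Edmonds, 1967]. □

When the model simulates a permutation environment, its state is always the zero-one vector of readings that $h$ would produce. The numbers involved therefore do not grow, however long the simulation runs.

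The model also decides test equivalence without error. Tests $ap$ and $a'p'$ agree on all reachable states exactly when $\sigma\mapsto p(\sigma\hat M_a)$ and $\sigma\mapsto p'(\sigma\hat M_{a'})$ are the same functional on $\hat V$.

## 6. Further Consequences

### 6.1 Linear Groups

Applied to permutation matrices and a coordinate vector, Theorem 2 says that $U(k,d)$ visits every reachable vertex of any $d$-vertex graph whose $k$ labels act as permutations. This is the known traversal theorem discussed in Section 2. For general matrices we obtain the following.

**COROLLARY 1.** *Let $u=U(k,2d^2)$, and work over a field of characteristic zero.*

1. *For any $k$ invertible $d\times d$ matrices, the products along the prefixes of $u$ span the algebra generated by the matrices and their inverses.*
2. *Two representations of dimension at most $d$ of a group with $k$ given generators have the same character if their traces agree on the prefixes of $u$.*

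**PROOF.** For (1), let the matrices act on the space of all matrices by right multiplication. Let $N$ be the span of the prefix products. The identity is silent along $u$, so $N$ contains every product of the matrices. The inverse of a matrix is a polynomial in that matrix, which completes the proof.

For (2), apply the same argument to the space of pairs of matrices, whose dimension is at most $2d^2$. The difference of the two traces is a linear functional on this space. □

### 6.2 Nonlinear Environments

An *analytic environment* has a connected open set $Q\subseteq\mathbb R^d$ as its state space. Its basic actions are real-analytic diffeomorphisms of $Q$, and its predicates are real-analytic functions. Its tests may span a space of infinite dimension. Nevertheless, the length of the experiment needed depends only on $k$ and $d$.

**THEOREM 4.** *In every analytic environment there is an open set $Q^\circ\subseteq Q$, with $Q\setminus Q^\circ$ of measure zero, for which the following holds. Each point of $Q^\circ$ has a neighborhood in which any two states that give the same readings along $U(k,d)$ agree on every test.*

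**PROOF.** As in the rank criterion of Hermann and Krener [1977], we study the gradients of tests. The analytic functions on $Q$ form an integral domain; let $F$ be its field of fractions. Each basic action defines an automorphism $\phi_b$ of $F$ by $(\phi_bf)(q)=f(qb)$.

Let $J_b$ be the invertible matrix with entries $\partial(qb)_j/\partial q_i$ in row $i$ and column $j$. With gradients written as columns, the chain rule reads $\nabla(bt)=J_b\,\phi_b(\nabla t)$. On row vectors in $F^d$, define

$$vM_b=\phi_b^{-1}(vJ_b),\qquad N=\{v:\ v\,\nabla p=0\text{ for all }p\in P\}.$$

This is a reversible system, and

$$(vM_b)\,\nabla t=\phi_b^{-1}\big(v\,\nabla(bt)\big).$$

By induction on $|a|$, we have $vM_a\in N$ exactly when $v\,\nabla(ap)=0$ for every $p$. So by Theorem 2, a row that annihilates the gradients of the tests read along $U(k,d)$ annihilates the gradients of all tests. The two sets of gradients therefore have the same span over $F$.

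Choose tests $t_1,\dots,t_r$, read along $U(k,d)$, whose gradients form a basis of this span. If $r=0$, all tests are constant and we are done. Otherwise, let $Q^\circ$ be the open set where these gradients are independent over $\mathbb R$. Its complement lies in the zero set of a nonzero analytic minor, and so has measure zero.

Near a point of $Q^\circ$, extend $t_1,\dots,t_r$ to a coordinate system whose range is a box. For any test $t$, the minors of order $r+1$ of $(\nabla t_1,\dots,\nabla t_r,\nabla t)$ vanish identically. Hence the partial derivatives of $t$ in the remaining coordinates vanish throughout the box. On this box, which does not depend on $t$, the test $t$ is a function of $t_1,\dots,t_r$. □

Unknown parameters of a model can be included as state variables that no action changes. Theorem 4 then says that, almost everywhere, whatever is locally identifiable from all experiments with resets is locally identifiable from one explicit experiment without a reset. It does not give an algorithm for solving the resulting nonlinear equations.

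### 6.3 Identity Testing

Theorem 2 also implies that noncommutative branching programs have polynomial-size hitting points in characteristic zero. That conclusion is due to OpenAI [2026] and Lu [2026], whose matrices are much smaller. We give the derivation because it shows that Theorem 2 contains both this result and the traversal theorem, and because it needs only zero-one matrices.

A branching program with $d$ vertices computes a noncommutative polynomial $f=\sum_wp(vA_w)\,w$, where the $A_b$ are strictly upper triangular $d\times d$ matrices, $v$ is a vector, and $p$ is a linear functional [Lu, 2026, Section 3.2]. Write $U(k,d)=b_1\cdots b_m$. Let $X_b$ be the matrix indexed by $0,\dots,m$ whose $(i,j)$ entry is $1$ if $i<j$ and $b_j=b$, and $0$ otherwise.

**COROLLARY 2.** *In characteristic zero, if $f\ne0$, then $f(X)\ne0$.*

**PROOF.** The sum $\sum_{j\le t}(X_w)_{0j}$ counts the occurrences of $w$ as a subsequence of $b_1\cdots b_t$. Hence

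$$\sum_{j\le t}f(X)_{0j}=p\big(v(I+A_{b_1})\cdots(I+A_{b_t})\big).$$

The matrices $I+A_b$ are invertible. If $f(X)=0$, then $v$ is silent along $U(k,d)$ for these matrices and $N=\ker p$, so $v$ is silent. Every $A_w$ is a linear combination of products of the $I+A_b$. Thus every coefficient of $f$ vanishes. □

## 7. Conclusions and Open Problems

A reversible environment of small dimension can be identified exactly by one explicit experiment of polynomial length. Neither its number of states nor its diversity enters the bound, and there is no probability of error. Three questions remain.

—*Length.* The degree of our polynomial is very large, and the procedure is not practical. Better expanders would lower it, but a small exponent seems to need another construction.

—*Positive characteristic.* We do not know whether Theorem 2 holds over finite fields, which would cover registers with exclusive-or updates. Lemma 6 fails there. In $\mathbb F_q^3$, let $P_i$ run over the one-dimensional subspaces, and put $x_i=[P_i]$ and $y_i=[P_i^\perp]/\sqrt2$. Join $i$ to $j$ when $P_i\subseteq P_j^\perp$. The hypotheses hold with $\rho^2=2/3$ and $\mu=\sqrt q/(q+1)$. Yet every edge has $\langle x_i,y_j\rangle=1/\sqrt2$, which violates the conclusion for large $q$.

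—*Inexact readings.* Our analysis ignores conditioning, and our procedure accordingly needs exact observations. Is there an explicit experiment of polynomial length that also gives a useful model from noisy real-valued sensors?
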